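# THE SIZE OF THE TANGENTIAL CONE BALL IN ELECTRICAL IMPEDANCE TOMOGRAPHY WITH FINITELY MANY CURRENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theory of mixed gradient-Tikhonov methods is applied to 2D Electrical Impedance Tomography through a tangential cone condition, which has to hold in a ball around the solution. We ask how large this ball can be when the conductivity is piecewise constant on a quasi-uniform mesh with $M$ triangles, $d$ orthonormal currents are applied, and the voltages are measured in $L^2$.

Fix the first current and bounds for the conductivity. We prove that, for large $M$, the radius is at most $\exp(-c(M/d+\sqrt M))$ around every conductivity. If the conductivity is constant on a fixed disc, the monotonicity of the error fails within a distance of the same form, whatever the step-size.

Around constant conductivities the exponent is sharp up to a constant factor. This holds on every quasi-uniform mesh of the square, for the cosine currents with which the mixed method was originally tested. In that setting, about $\sqrt M$ currents are necessary and sufficient for the best exponent, and a fixed number of currents gives the radius $e^{-\Theta(M)}$.

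## 1. Introduction

We consider the inverse problem

$$F(\gamma)=y \tag{1}$$

of Electrical Impedance Tomography (EIT) [7] in a bounded, simply connected Lipschitz polygon $\Omega\subset\mathbb R^2=\mathbb C$. A current $g\in L^2_\diamond(\partial\Omega)$ generates the potential $u\in H^1_\diamond(\Omega)$ with

$$\int_\Omega\gamma\nabla u\cdot\nabla\varphi=\int_{\partial\Omega}g\varphi\quad\text{for all }\varphi\in H^1_\diamond(\Omega), \tag{2}$$

where $\diamond$ indicates zero mean on $\partial\Omega$. With $\Lambda_\gamma g:=u|_{\partial\Omega}$ and $d$ currents $g_1,\dots,g_d$, the forward operator is

$$F(\gamma):=(\Lambda_\gamma g_1,\dots,\Lambda_\gamma g_d)\in Y:=(L^2_\diamond(\partial\Omega))^d.$$

The unknown $\gamma>0$ belongs to the space $V$ of piecewise constant functions on a triangulation with $M$ triangles.

Margotti [18] applies his mixed gradient-Tikhonov method in this setting, with $M=1684$ and $d=12$. His analysis, like that of the Landweber iteration [10], rests on the *Tangential Cone Condition* (TCC)

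$$\|F(\gamma')-F(\gamma)-F'(\gamma)(\gamma'-\gamma)\|\le\eta\,\|F(\gamma')-F(\gamma)\|, \tag{3}$$

with $\eta<1$, in a ball around the solution $\gamma^+$ which contains the initial iterate. The existence of a small ball with this property is inferred from Lechleiter and Rieder [16]. Its size decides how much the theory says about EIT.

The argument of [16] derives (3) from the injectivity of $F'(\gamma^+)$ on $V$. Injectivity and Lipschitz stability in finite-dimensional classes are known for full data or sufficiently many measurements [1, 3, 11, 16]. Uniqueness from one measurement is known for convex polygonal inclusions under geometric restrictions [9]. Building on Mandache [17], Rondi [21] showed that the Lipschitz constant for full data on a planar grid of $M$ cells grows at least like $\exp(cM^{1/3})$; see [15] for the general mechanism. Sufficient conditions for (3) in terms of monotonicity relations are given in [14]. As far as we know, neither the radius of the ball nor the local stability constant has been determined as a function of $M$ and $d$.

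In this paper we show that both are governed by

$$\Xi:=\frac Md+\sqrt M. \tag{4}$$

We study three quantities. Balls are centered at $\gamma^+$ in $(V,\|\cdot\|_\infty)$ and have radius less than $\min\gamma^+$.

- $\sigma:=\min\{\|F'(\gamma^+)h\|:h\in V,\ \|h\|_\infty=1\}$ is the reciprocal of the local Lipschitz stability constant.
- $\rho_\eta$ is the supremum of the radii of the balls in which (3) holds.
- $\rho_{\rm mon}$ is the supremum of the radii of the balls in which

$$\langle F(\gamma)-y,\;F'(\gamma)(\gamma-\gamma^+)\rangle\ge0. \tag{5}$$

Where (5) fails, every gradient step increases the Bregman distance to $\gamma^+$.

Consider quasi-uniform meshes with large $M$, and orthonormal currents with $g_1$ fixed. We prove that $\sigma\le e^{-c\Xi}$ and $\rho_\eta\le\eta e^{-c\Xi}$ for $\eta\le1$, at *every* conductivity within fixed positive bounds (Theorem 4). If $\gamma^+$ is constant on a fixed disc, then also $\rho_{\rm mon}\le e^{-c\Xi}$ (Theorem 5). Hence no weakening of (3) can extend the monotonicity result [18, Theorem 2] to a substantially larger ball.

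The reverse estimates hold at constant conductivities for suitable currents (Theorem 8). In particular, for the cosine currents of [18] on the unit square and constant $\gamma^+$,

$$\log\frac1\sigma\;\asymp\;\log\frac\eta{\rho_\eta}\;\asymp\;\log\frac1{\rho_{\rm mon}}\;\asymp\;\frac Md+\sqrt M\qquad(0<\eta\le1). \tag{6}$$

The mesh need not have any lattice structure. We do not claim the reverse estimates at non-constant conductivities, nor that the iteration diverges outside these balls.

Section 2 gathers facts about the conductivity equation. The upper bounds are proved in Section 3 and their sharpness in Section 4. Section 5 returns to the mixed method and gives an example in which the ball does not exist.

## 2. A little about the conductivity equation in the plane

The letters $c,C$ denote positive constants which may change from line to line. They never depend on $M$, $d$ or $\eta$. Throughout, $\kappa^{-1}\le\gamma^+\le\kappa$ for a fixed $\kappa>1$, $y=F(\gamma^+)$, and $g_1,\dots,g_d$ are orthonormal.

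Equip $H:=H^1_\diamond(\Omega)$ with the norm $\|u\|_H=\|\nabla u\|_{L^2(\Omega)}$, and let $\Gamma\colon H\to L^2_\diamond(\partial\Omega)$ be the trace. For $h\in L^\infty(\Omega)$ define $S_h$ on $H$ by $\langle S_hu,u'\rangle=\int h\nabla u\cdot\nabla u'$. Then $\Lambda_\gamma=\Gamma S_\gamma^{-1}\Gamma^*$. We write $S:=S_{\gamma^+}$ and $u_g:=S^{-1}\Gamma^*g$. These potentials belong to the closed subspace

$$U:=\{u\in H:\operatorname{div}(\gamma^+\nabla u)=0\}.$$

The trace factors through $H^{1/2}(\partial\Omega)$, so its singular values are $O(j^{-1/2})$ and their fourth powers are summable. Hölder's inequality for Schatten norms gives, for every bounded operator $E$ on $H$,

$$\|(\Gamma E\Gamma^*g_j)_{j\le d}\|_Y\le\|\Gamma E\Gamma^*\|_{\rm HS}\le C\|E\|. \tag{7}$$

Apply this to each term of the series $S_{\gamma^++h}^{-1}=\sum_k(-S^{-1}S_h)^kS^{-1}$. For $\|h\|_\infty\le1/(2\kappa)$ we obtain $\|F''(\gamma^++h)\|\le C$ and

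$$\begin{aligned}F(\gamma^++h)-y&=Ah+Q(h)+O(\|h\|_\infty^3),\\ F'(\gamma^++h)h&=Ah+2Q(h)+O(\|h\|_\infty^3).\end{aligned} \tag{8}$$

Here $A=F'(\gamma^+)$ and the quadratic map $Q$ are bounded uniformly in $M$ and $d$, and for $\psi\in L^2_\diamond(\partial\Omega)$,

$$\langle(Ah)_j,\psi\rangle=-\int_\Omega h\nabla u_{g_j}\cdot\nabla u_\psi,\qquad \langle Q(h)_j,\psi\rangle=\langle S^{-1}S_hu_{g_j},S_hu_\psi\rangle. \tag{9}$$

More generally, let $\mathfrak b$ be a bounded bilinear form on $U$, and define $[\mathfrak b]\in Y$ by $\langle[\mathfrak b]_j,\psi\rangle=\mathfrak b(u_{g_j},u_\psi)$. Then (7) yields

$$\|[\mathfrak b]\|_Y\le C\|\mathfrak b\|. \tag{10}$$

Each $u\in U$ has a stream function $\tilde u$ with $\nabla\tilde u=\gamma^+(-\partial_2u,\partial_1u)$. The map $f=u+i\tilde u+\text{const}$ is $\kappa$-quasiregular, that is, $|\bar\partial f|\le\frac{\kappa-1}{\kappa+1}|\partial f|$. We use the following standard facts, see [4].

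- A $\kappa$-quasiregular map on a disc has the form $\Theta\circ\chi$. Here $\Theta$ is holomorphic, and $\chi$ is a $\kappa$-quasiconformal map onto the unit disc $\mathbb D$ which sends the center to $0$.
- A $\kappa$-quasiconformal map of $\mathbb D$ onto itself fixing $0$, as well as its inverse, is Hölder continuous on $\overline{\mathbb D}$ with exponent $1/\kappa$ and constant $16$ (Mori [19]).
- Locally uniform limits of $\kappa$-quasiregular maps are $\kappa$-quasiregular. Such a map on $\Omega$ vanishes identically if it vanishes on a disc.
- The interior Hölder seminorms of $f$ are controlled by $\|u\|_H$, and for $B(z,s)\subset\Omega$,

$$\operatorname*{osc}_{B(z,s/2)}f\le C\|\nabla u\|_{L^2(B(z,s))},\qquad \|\nabla u\|_{L^2(B(z,s/2))}\le C\sup_{B(z,s)}|f|. \tag{11}$$

Let $tD$ denote the concentric dilation of a disc $D$. Part (b) of the next lemma is a familiar form of quantitative unique continuation in the plane, compare [2].

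**Lemma 1.** *Let $D$ be a disc with $8D\subset\Omega$.*

*(a) For every integer $k\ge0$ there is a subspace $E_k\subset U$ of dimension at most $2k$ such that*

$$\|\nabla u\|_{L^2(D)}\le C\theta^k\|u\|_H\quad\text{for all }u\in U\text{ with }u\perp E_k.$$

*The constants $C$ and $\theta<1$ depend only on $\kappa$.*

*(b) If $g\ne0$, then $\|\nabla u_g\|_{L^2(B(z,s))}\ge cs^C$ for all discs $B(z,s)\subset D$. The constants depend only on $\Omega,D,\kappa,g$.*

*Proof.* Normalize $f$ to vanish at the center of $D$, and write $f=\Theta\circ\chi$ on $4D$. By (11), $|\Theta|\le C\|u\|_H$. Mori's theorem for $\chi^{-1}$ gives $\chi(2D)\subset B(0,r_1)$ with $r_1=1-32^{-\kappa}$. Put $\theta:=2r_1/(1+r_1^2)$, so that

$$\left|\frac{\zeta-\zeta'}{1-\overline{\zeta'}\zeta}\right|\le\theta\quad\text{for }|\zeta|,|\zeta'|\le r_1.$$

(a) Requiring $f$ to vanish at $k$ distinct points of $D$ imposes $2k$ continuous real linear conditions on $u$. Let $E_k$ be the orthogonal complement in $U$ of their common kernel. If $u\perp E_k$, then $\Theta$ has $k$ zeros in $B(0,r_1)$. Division by their Blaschke product shows that $|f|\le C\theta^k\|u\|_H$ on $2D$. Now use (11).

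(b) We first claim that $\sup_D|f|\ge c$ for $u=u_g$, uniformly in the conductivity. Otherwise there are conductivities $\gamma_i$ with values in $[\kappa^{-1},\kappa]$ whose maps $f_i$ tend to zero on $D$. A subsequence converges weakly in $H^1(\Omega)$ and locally uniformly. The limit is quasiregular and vanishes on $D$, hence everywhere. The fields $\gamma_i\nabla u_i$ are rotations of $\nabla\tilde u_i$, so they tend weakly to zero. Then (2) gives $g=0$, a contradiction.

Let $\zeta=\chi(z)$. As $\Theta(0)=0$, the function $\Theta-\Theta(\zeta)$ has supremum at least $c/2$ on $B(0,r_1)$. Compose it with an automorphism of $\mathbb D$ sending $0$ to $\zeta$. The result is bounded by $C$ on $\mathbb D$ and has supremum at least $c/2$ on $B(0,\theta)$. Hadamard's three circles theorem therefore gives

$$\sup_{B(\zeta,s')}|\Theta-\Theta(\zeta)|\ge c(s')^C\quad\text{for }0<s'<1-r_1.$$

By Mori's theorem, $\chi(B(z,s/2))\supset B(\zeta,cs^\kappa)$. The first inequality in (11) completes the proof. □

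## 3. Upper bounds for the radius

From now on we abbreviate $n:=\sqrt M$ and work under the following conditions.

**Assumption 2.** *(a) The triangulation is conforming. For a fixed $\mu\ge1$, every triangle has diameter at most $\mu/n$ and contains a disc of radius $1/(\mu n)$, and distinct vertices are at least $1/(\mu n)$ apart.*

*(b) $\gamma^+\in V$ and $\kappa^{-1}\le\gamma^+\le\kappa$.*

*(c) The currents $g_1,\dots,g_d$ are orthonormal in $L^2_\diamond(\partial\Omega)$.*

Every conforming triangulation satisfies (a) for some $\mu$, and a quasi-uniform family does so with a common $\mu$. Multiplying all currents by the same non-zero number changes neither $\rho_\eta$ nor $\rho_{\rm mon}$.

We begin with a dimension count in the spirit of [15, 17, 21].

**Lemma 3.** *Let Assumption 2 hold and let $D$ be as in Lemma 1. Let $V'\subset V$ be a space of functions supported in $D$, with $\dim V'\ge\beta M$ for some $\beta>0$. Then there is $h\in V'$ with*

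$$\|h\|_\infty=1\quad\text{and}\quad\|Ah\|\le\varsigma:=C_0e^{-c_0\Xi},$$

*where $c_0,C_0$ depend only on $\Omega,\kappa,\beta$.*

*Proof.* Suppose $d\le n$, and take the largest $k\ge0$ with $2kd<\beta M$. There is a normalized $h\in V'$ with $\int h\nabla u_{g_j}\cdot\nabla u=0$ for all $j\le d$ and $u\in E_k$. In (9) we may then replace $u_\psi$ by its component orthogonal to $E_k$. Lemma 1(a) gives $\|Ah\|\le C\sqrt d\,\theta^k$. Since $k\ge\beta\Xi/4-1$ and $d\le\Xi$, the assertion follows.

Suppose $d>n$, and take the largest $k\ge0$ with $4k^2<\beta M$. Choose a normalized $h\in V'$ for which the form $\int h\nabla u\cdot\nabla u'$ vanishes on $E_k\times E_k$. By Lemma 1(a), its norm on $U$ is at most $C\theta^k$. Now use (10) and $k\ge\sqrt\beta\,\Xi/4-1$. □

To connect this with the TCC, let $\|h\|_\infty=1$ and insert $\gamma=\gamma^++th$ and $\gamma'=\gamma^+-th$ in (3). By (8),

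$$F(\gamma')-F(\gamma)=-2tAh+O(t^3),\qquad F'(\gamma)(\gamma'-\gamma)=-2tAh-4t^2Q(h)+O(t^3).$$

Therefore

$$4t\|Q(h)\|\le2\eta\|Ah\|+C(1+\eta)t^2\quad\text{whenever }0<t<\min\{\rho_\eta,1/(2\kappa)\}. \tag{12}$$

It remains to choose $V'$ so that $Q$ cannot be small on it.

**Theorem 4** (Radius of the TCC)**.** *There are $c,M_0>0$, depending only on $\Omega,\mu,\kappa$ and $g_1$, such that under Assumption 2 with $M\ge M_0$,*

$$\sigma\le e^{-2c\Xi}\qquad\text{and}\qquad\rho_\eta\le\eta\,e^{-2c\Xi}\quad\text{for all }0<\eta\le e^{c\Xi}.$$

*Proof.* Fix $D$ with $8D\subset\Omega$. For large $M$ it contains at least $\beta M$ disjoint discs $B_i$ of radius $2\mu/n$, where $\beta=\beta(D,\mu)>0$. Let $T_i$ be a triangle containing the center of $B_i$. Apply Lemma 3 to the span of the characteristic functions of the $T_i$, and choose $i$ with $|h|=1$ on $T_i$.

Put $u=u_{g_1}$. Subtract from $u|_{T_i}$ its mean, extend it and cut it off. This gives $\varphi\in H^1_0(B_i)$ with

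$$\nabla\varphi=\nabla u\ \text{ on }T_i,\qquad\|\nabla\varphi\|_{L^2}\le C\|\nabla u\|_{L^2(T_i)}.$$

By scaling and Assumption 2(a), $C$ depends only on $\mu$. Since $h$ vanishes on $B_i\setminus T_i$, we have $|\langle S_hu,\varphi\rangle|=\|\nabla u\|^2_{L^2(T_i)}$. From (9) and Lemma 1(b),

$$\|Q(h)\|\ge\langle Q(h)_1,g_1\rangle\ge\kappa^{-1}\|S_hu\|_H^2\ge C^{-1}\|\nabla u\|^2_{L^2(T_i)}\ge q:=C_1^{-1}M^{-C_1}.$$

Set $c:=c_0/4$ and $t:=\eta\varsigma/q$. As $\Xi\ge\sqrt M$, for large $M$ we have $\sigma\le\varsigma\le e^{-2c\Xi}$ and $t\le\eta e^{-2c\Xi}<1/(2\kappa)$. If $t<\rho_\eta$, then (12) gives $2q\le C(1+\eta)t$, that is,

$$2q^2\le C(1+\eta)\eta\varsigma\le Ce^{-2c\Xi}.$$

This is false for large $M$. Hence $\rho_\eta\le t$. □

Theorem 4 concerns a hypothesis of [18]. The next one concerns its conclusion. Equip $V$ with an $L^p$-norm, $1<p<\infty$, possibly with a positive weight. Let $J_p$ and $\Delta_p$ be the gradient and the Bregman distance of $\frac1p\|\cdot\|^p$. For exact data, a step of the mixed method with penalty $\Phi$ is

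$$J_p(\gamma_1)=J_p(\gamma_0)-\lambda\big(F'(\gamma_0)^*(F(\gamma_0)-y)+\alpha z^*\big),\qquad z^*\in\partial\Phi(\gamma_0). \tag{13}$$

For the penalty $\Phi=\frac1p\|\cdot-\gamma_0\|^p$ used in the experiments of [18], and for $\Phi=\Delta_p(\cdot,\gamma_0)$, the first step has $z^*=0$.

**Theorem 5** (Loss of monotonicity)**.** *Let Assumption 2 hold, and let $\gamma^+$ be constant on a disc $D_0\subset\Omega$. There are $c,M_0>0$, depending only on $\Omega,\mu,\kappa,g_1,D_0$, such that for $M\ge M_0$ some positive $\gamma_0\in V$ satisfies $\|\gamma_0-\gamma^+\|_\infty\le e^{-c\Xi}$ and*

$$\langle F(\gamma_0)-y,F'(\gamma_0)(\gamma_0-\gamma^+)\rangle\le-\tfrac13\|F(\gamma_0)-y\|^2<0. \tag{14}$$

*Thus $\rho_{\rm mon}\le e^{-c\Xi}$. If $\alpha z^*=0$ in (13), then $\Delta_p(\gamma^+,\gamma_1)>\Delta_p(\gamma^+,\gamma_0)$ for every $\lambda>0$, every $p$ and every weight.*

*Proof.* We use a low-contrast version of the neutral coated inclusions of Hashin and Shtrikman [12]. Their quadratic effect can be imitated by a linear perturbation.

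Choose $D$ with $8D\subset D_0$, and let $\gamma_*$ be the value of $\gamma^+$ on $D_0$. Functions in $U$ are harmonic there, so $\|\nabla u\|_{C^1(\overline D)}\le C\|u\|_H$. Together with Lemma 1(b), this provides a disc $D'\subset D$ of radius at least $c$ on which $|\nabla u_{g_1}|\ge c$.

Fix a radial $\phi\in C_c^\infty(B(0,1/2))$ with $\|\Delta\phi\|_{L^2}=1$. Let $L\ge4\mu$ be a large constant, chosen below, and put $\ell=L/n$. For large $M$ we have $\ell\le1/L$, and $D'$ contains at least $cM/L^2$ disjoint discs $B(z_i,\ell)$. Set $\phi_i(z)=\ell\phi((z-z_i)/\ell)$, so that $\|\Delta\phi_i\|_{L^2}=1$.

Let $h_i$ be the $L^2$-projection of $\Delta\phi_i$ onto $V$. It is supported in $B(z_i,\ell)$, and Poincaré's inequality gives $\|h_i-\Delta\phi_i\|_{L^2}\le C/L$. For large $L$ the $h_i$ are therefore linearly independent, and $h=\sum a_ih_i$ satisfies $\|h\|_{L^2}^2\asymp\sum a_i^2$. For such an $h$ and $u\in U$ define

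$$X_u:=\sum_ia_i\,\Delta\phi_i\,\nabla u(z_i),\qquad w_u:=\sum_ia_i\,\nabla u(z_i)\cdot\nabla\phi_i.$$

Both have compact support in $D$, and $\operatorname{div}X_u=\Delta w_u$. Hence

$$\|S_hu-w_u\|_H\le\|h\nabla u-X_u\|_{L^2}\le\frac CL\|h\|_{L^2}\|u\|_H,\qquad S^{-1}w_u=\gamma_*^{-1}w_u. \tag{15}$$

By radial symmetry, the integral of the square of the Hessian matrix of $\phi_i$ is a multiple of the identity. Its trace is $\|\Delta\phi_i\|^2_{L^2}=1$. It follows that

$$\langle w_u,w_{u'}\rangle=\tfrac12\sum_ia_i^2\,\nabla u(z_i)\cdot\nabla u'(z_i)=\tfrac12\int X_u\cdot X_{u'}.$$

Combining this with (15),

$$\Big|\langle S^{-1}S_hu,S_hu'\rangle-\frac1{2\gamma_*}\int h^2\nabla u\cdot\nabla u'\Big|\le\frac CL\|h\|_{L^2}^2\|u\|_H\|u'\|_H.$$

Note that $h^2\in V$, and put $Q_0:=-A(h^2)/(2\gamma_*)$. By (9) and (10), $\|Q(h)-Q_0\|\le CL^{-1}\|h\|^2_{L^2}$. On the other hand,

$$\|Q_0\|\ge\frac1{2\gamma_*}\int h^2|\nabla u_{g_1}|^2\ge c\|h\|_{L^2}^2.$$

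These constants do not depend on $L$, so we can fix $L$ with $\|Q(h)-Q_0\|\le\|Q_0\|/20$.

Now take $h$ from Lemma 3 with $V'=\operatorname{span}\{h_i\}$. Since $\|h\|_\infty=1$, we have $\|Q_0\|\ge c/M$. Define

$$t:=\sqrt\varsigma,\qquad\gamma_0:=\gamma^++th+\frac{3t^2}{4\gamma_*}h^2.$$

For large $M$, $\gamma_0$ is positive and has the asserted distance from $\gamma^+$. Since $A(\gamma_0-\gamma^+)=tAh-\frac32t^2Q_0$, the expansions (8) give

$$\begin{aligned}y_1&:=t^{-2}(F(\gamma_0)-y)=-\tfrac12Q_0+(Q(h)-Q_0)+O(t),\\ y_2&:=t^{-2}F'(\gamma_0)(\gamma_0-\gamma^+)=\tfrac12Q_0+2(Q(h)-Q_0)+O(t).\end{aligned}$$

For large $M$ the $O(t)$ terms have norm at most $\|Q_0\|/40$. Then $\|y_1\|\ge\frac38\|Q_0\|$ and $\|y_1+y_2\|\le\frac14\|Q_0\|\le\frac23\|y_1\|$. Thus $\langle y_1,y_2\rangle\le-\frac13\|y_1\|^2$, which is (14).

Finally, the Three Points Identity and (13) with $\alpha z^*=0$ give

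$$\begin{aligned}\Delta_p(\gamma^+,\gamma_1)-\Delta_p(\gamma^+,\gamma_0)&=\Delta_p(\gamma_0,\gamma_1)+\langle J_p(\gamma_1)-J_p(\gamma_0),\gamma_0-\gamma^+\rangle\\&\ge\tfrac\lambda3\|F(\gamma_0)-y\|^2>0.\qquad\square\end{aligned}$$

## 4. Sharpness Analysis

To show that the exponent (4) cannot be increased, we require the following.

**Assumption 6.** *The conductivity $\gamma^+$ is constant, and for some $K\ge1$ the span of $g_1,\dots,g_d$ contains the normal derivatives*

$$q_k:=\partial_\nu\operatorname{Re}e^{2\pi kz},\qquad k=1,\dots,K.$$

In this section the constants depend only on $\Omega,\mu,\kappa$. Fix $h\in V$, extend it by zero, and write

$$\varepsilon:=\|Ah\|,\qquad\widehat h(a,b):=\int_\Omega h(z)\,e^{az+b\bar z}\quad(a,b\in\mathbb C),$$

the integral being taken with respect to area.

For holomorphic $f_1,f_2$ we have $\nabla\operatorname{Re}f_1\cdot\nabla\operatorname{Re}f_2=\operatorname{Re}(\overline{f_1'}f_2')$. Take $f_1=e^{2\pi kz}$, and $f_2'=e^{az}$ or $f_2'=ie^{az}$. The corresponding currents $q_k$ and $\psi=\partial_\nu\operatorname{Re}f_2$ have norms at most $e^{Ck}$ and $Ce^{C|a|}$. Expanding $q_k$ in the orthonormal system $(g_j)$, we get from (9)

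$$|\widehat h(a,2\pi k)|\le e^{C(|a|+k)}\varepsilon\qquad(a\in\mathbb C,\ k=1,\dots,K). \tag{16}$$

Calderón's argument [7] uses all values of $b$. Here only $K$ values are available, and we compensate by taking $|a|$ of order $M/K+n$.

**4.1. Reduction to the vertices.** By Assumption 2(a), each vertex belongs to at most $m=m(\mu)$ edges. Integrals of exponentials over polygons reduce to sums over vertices, see [6, 8]. We need the following version.

Let $|b|<|a|$. Stokes' theorem gives $\int_Te^{az+b\bar z}=\frac i{2a}\oint_{\partial T}e^{az+b\bar z}d\bar z$ for each triangle $T$. Along an edge $e$ from $v$ to $v'$,

$$\int_ee^{az+b\bar z}d\bar z=\frac{\zeta_e}{a+b\zeta_e}\Big[e^{az+b\bar z}\Big]_v^{v'},\qquad\zeta_e:=\frac{\overline{v'-v}}{v'-v}.$$

Summing over the triangles, we obtain

$$a^2\,\widehat h(a,b)=\sum_ve^{av+b\bar v}\,r_v(b/a),\qquad r_v(t)=\frac{P_v(t)}{\prod_{e\ni v}(1+\zeta_et)}. \tag{17}$$

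The sum runs over all vertices. Each $P_v$ is a polynomial of degree at most $m-1$, determined by $h$ and the mesh.

Write $\|r\|_s:=\max_{|t|\le s}|r(t)|$. Since $|\zeta_e|=1$, the denominators in (17) have modulus between $2^{-m}$ and $(3/2)^m$ for $|t|\le1/2$. The growth bound for polynomials therefore gives

$$\|r_v\|_{s'}\le3^m(s'/s)^{m-1}\|r_v\|_s\qquad(0<s\le s'\le1/2). \tag{18}$$

**4.2. Recovery of the vertex functions.** The next lemma is the main step.

**Lemma 7.** *Under Assumptions 2 and 6, $\max_v\|r_v\|_{1/2}\le e^{C(M/K+n)}\varepsilon$.*

*Proof.* We may assume that some $r_v$ is non-zero. As in Carleman estimates, we use a convex weight to single out one vertex. Let $Z:=\max_{\overline\Omega}|z|$. For parameters $B,W>0$ put

$$\varphi(z):=W\operatorname{Re}z+B|z|^2,\qquad a_v:=W+2B\bar v.$$

For any two vertices $v,o$,

$$\varphi(v)-\varphi(o)=\operatorname{Re}\big(a_o(v-o)\big)+B|v-o|^2. \tag{19}$$

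*Case 1: $K\ge m$.* We may assume $K\le m+n+1$. Indeed, a larger $K$ can be replaced by $\max\{m,\lceil n\rceil\}$, which changes $M/K+n$ by a factor of at most two.

Let $N_0\ge2\pi(m+2)$ and $L\ge60$ be constants, to be fixed in this order. Set

$$N:=N_0n,\qquad B:=\frac{L^2N^2}K,\qquad W:=8(BZ+LN),\qquad s:=\frac NW.$$

Then $2\pi K\le N$ and $s\le1/(8L)$. Moreover, $|a-W|\le W/4$ whenever $|a-a_v|\le N$ for some vertex $v$.

Choose a vertex $o$ maximizing $e^{\varphi(v)}\|r_v\|_s$, and let $R:=\|r_o\|_s$. By (19),

$$|e^{a_o(v-o)}|\,\|r_v\|_s\le R\,e^{-B|v-o|^2}. \tag{20}$$

For $|\xi|\le N$ and $|b|\le LN$, write $a=a_o+\xi$ and define

$$G(\xi,b):=a^2e^{-ao-b\bar o}\,\widehat h(a,b)=\sum_ve^{a_o(v-o)}\,e^{\xi(v-o)+b\overline{(v-o)}}\,r_v(b/a).$$

*Step 1: a lower bound.* We show that, for large $N_0$,

$$\max_{|\xi|,|b|\le N}|G(\xi,b)|\ge c_1R, \tag{21}$$

where neither $c_1$ nor $N_0$ depends on $L$. This is an inequality of Ingham type [13]. For $|w|\le1$,

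$$G(-N\bar w,Nw)=\sum_ve^{2iN\operatorname{Im}(w\overline{(v-o)})}f_v(w),$$

where

$$f_v(w):=e^{a_o(v-o)}r_v(s\vartheta(w)),\qquad\vartheta(w):=\frac w{a_o/W-s\bar w}.$$

The denominator of $\vartheta$ is within $1/4$ of $1$. Hence $|\vartheta|\le4/3$, and its derivatives up to order three are bounded by absolute constants. Cauchy's estimates on $|t|\le2s$, together with (18) and (20), give

$$\|f_v\|_{C^3(\overline{\mathbb D})}\le CR\quad\text{for all }v.$$

For $|t|\le2/5$, the map $w\mapsto t(a_o/W-s\bar w)$ is a contraction of $\{|w|\le1/2\}$ into itself, and its fixed point solves $\vartheta(w)=t$. Thus, by (18),

$$\max_{|w|\le1/2}|f_o(w)|\ge\|r_o\|_{2s/5}\ge cR.$$

Fix $0\le\chi\in C_c^\infty(\mathbb D)$ with $\chi=1$ on $B(0,3/4)$. The last two estimates imply $\int\chi|f_o|^2\ge cR^2$. For $v\ne o$, three integrations by parts give

$$\Big|\int\chi\,\overline{f_o}\,f_v\,e^{2iN\operatorname{Im}(w\overline{(v-o)})}\Big|\le CR^2(N|v-o|)^{-3}.$$

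The vertices are $1/(\mu n)$-separated, so these bounds sum to at most $CR^2(\mu/N_0)^3$. All constants in this step depend only on $m$. Fix $N_0$ so large that the term $v=o$ is at least twice this sum. Then

$$\Big|\int\chi(w)\overline{f_o(w)}\,G(-N\bar w,Nw)\Big|\ge cR^2,$$

and (21) follows from $|f_o|\le CR$.

*Step 2: an upper bound on the larger disc.* Let $|\xi|\le N$ and $|b|\le LN$. Then $|b/a|\le2Ls\le1/4$, so (18) and (20) yield

$$|G(\xi,b)|\le CL^{m-1}R\sum_ve^{-B|v-o|^2+2LN|v-o|}.$$

By the choice of $B$, we have $2LNx\le\frac B2x^2+2K$ for all $x$. The separation of the vertices gives $\sum_ve^{-B|v-o|^2/2}\le C(1+n^2/B)\le CK$. Hence

$$|G(\xi,b)|\le CL^{m-1}Ke^{2K}R, \tag{22}$$

with $C$ independent of $L$.

*Step 3: interpolation in $b$.* Fix $|\xi|\le N$. Let $I$ be the polynomial of degree less than $K$ which interpolates $G(\xi,\cdot)$ at $b_k=2\pi k$, $k=1,\dots,K$. For $|b|\le N$, Hermite's formula reads

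$$G(\xi,b)-I(b)=\frac1{2\pi i}\oint_{|\zeta|=LN}\frac{G(\xi,\zeta)}{\zeta-b}\prod_{k=1}^K\frac{b-b_k}{\zeta-b_k}\,d\zeta.$$

Each factor of the product has modulus at most $4/L$. Using (22), $K\le2^K$, $8e^2<60$ and $K\ge m$, we find

$$|G(\xi,b)-I(b)|\le CL^{m-1}(60/L)^KR\le C\,60^mR/L.$$

Fix $L$ so that the right-hand side is at most $c_1R/2$.

By (16), $|G(\xi,b_k)|\le e^{CW}\varepsilon$. On $|b|\le N$, the moduli of the Lagrange basis polynomials sum to at most

$$\sum_{k=1}^K\frac{(N/\pi)^{K-1}}{(k-1)!\,(K-k)!}=\frac{(2N/\pi)^{K-1}}{(K-1)!}\le e^N.$$

Therefore $|I(b)|\le e^{CW}\varepsilon$, and (21) gives $R\le e^{CW}\varepsilon$.

The choice of $o$ implies $\|r_v\|_s\le e^{CW}R$ for every $v$. Since $1/s\le W$, inequality (18) yields $\|r_v\|_{1/2}\le e^{CW}\varepsilon$. Finally, $W\le C(M/K+n)$.

*Case 2: $K<m$.* We use only $b=2\pi$. For a large constant $L$ put

$$B:=LM,\qquad W:=8(BZ+2\pi n),\qquad\tilde r_v(a):=e^{2\pi\bar v}r_v(2\pi/a).$$

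The disc $\mathcal D:=\{|a-W|\le W/4\}$ contains all the discs $\{|a-a_v|\le n\}$. On $\mathcal D$ we have $|2\pi/a|\le1/6$, and hence

$$|\tilde r_v(a)|\asymp W^{1-m}|p_v(a)|,\qquad p_v(a):=a^{m-1}P_v(2\pi/a).$$

Here $p_v$ is a polynomial of degree at most $m-1$, and the constants do not depend on $L$. With $R_v:=\max_{|a-a_v|\le n}|\tilde r_v(a)|$ it follows that

$$|\tilde r_v(a)|\le C(1+|a-a_v|/n)^{m-1}R_v\qquad(a\in\mathcal D).$$

Choose $o$ maximizing $e^{\varphi(v)}R_v$, and then $a$ with $|a-a_o|\le n$ and $|\tilde r_o(a)|=R_o$. Put $x_v:=n|v-o|$, so that $|a-a_v|\le n(1+2Lx_v)$. By (19),

$$\sum_{v\ne o}|e^{a(v-o)}\tilde r_v(a)|\le CR_o\sum_{v\ne o}(2+2Lx_v)^{m-1}e^{x_v-Lx_v^2}.$$

The points $nv$ are $1/\mu$-separated. The last sum therefore tends to zero as $L\to\infty$, uniformly in the mesh. Fix $L$ so that the right-hand side is at most $R_o/2$. Then (17) and (16) give

$$R_o/2\le|a^2e^{-ao}\,\widehat h(a,2\pi)|\le e^{CW}\varepsilon.$$

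By the choice of $o$, $R_v\le e^{CW}\varepsilon$ for all $v$. The coefficients of $p_v$, and thus those of $P_v$, are bounded by $CW^CR_v$. Hence $\|r_v\|_{1/2}\le e^{CW}\varepsilon$. As $W\le CM\le CmM/K$, the proof is complete. □

**4.3. The lower bound for the radius.** It remains to pass from the vertex functions back to $h$.

**Theorem 8** (Sharpness)**.** *Under Assumptions 2 and 6 there is $C=C(\Omega,\mu,\kappa)$ such that*

$$\sigma\ge e^{-C(M/K+\sqrt M)}\qquad\text{and}\qquad\rho_{\rm mon}\ge\rho_\eta\ge\eta\,e^{-C(M/K+\sqrt M)}\quad\text{for }0<\eta\le1.$$

*Proof.* Let $N=N_1n$ with a large constant $N_1$. The mesh has at most $3M$ vertices. For $|a|=2N$ and $|b|\le N$, formula (17) and Lemma 7 give

$$|\widehat h(a,b)|\le e^{C(M/K+N)}\varepsilon.$$

The function $\widehat h$ is entire, so the maximum principle extends this bound to $|a|\le2N$. Taking $a=-\bar b$, we obtain the same bound for the Fourier transform $\mathcal Fh$ at all frequencies of modulus at most $N$.

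These frequencies carry most of the norm of $h$. Indeed, $h(z+w)=h(z)$ when both points lie in the same triangle. Therefore

$$\|h(\cdot+w)-h\|_{L^2}^2\le4|w|\sum_T|h_T|^2\,|\partial T|\le Cn|w|\,\|h\|_{L^2}^2.$$

Averaging over $|w|\le1/N$ and using Plancherel's theorem, we get

$$\int_{|\xi|>N}|\mathcal Fh|^2\le\frac C{N_1}\int_{\mathbb R^2}|\mathcal Fh|^2.$$

Fix $N_1$ with $C/N_1\le1/2$. Then $\|h\|_\infty\le Cn\|h\|_{L^2}\le e^{C(M/K+n)}\varepsilon$, which is the bound for $\sigma$.

Let $\gamma,\gamma'$ lie in the ball of radius $\rho\le1/(2\kappa)$. The bound on $F''$ shows that the left-hand side of (3) is at most $C\rho\|\gamma'-\gamma\|_\infty$. It also gives

$$\|F(\gamma')-F(\gamma)\|\ge(\sigma-C\rho)\|\gamma'-\gamma\|_\infty.$$

Since $\sigma\le C$, we conclude that

$$\rho_\eta\ge c\,\eta\,\sigma\qquad(0<\eta\le1). \tag{23}$$

Finally, (3) with $\gamma'=\gamma^+$ bounds the left-hand side of (5) from below by $(1-\eta)\|F(\gamma)-y\|^2$. Hence $\rho_{\rm mon}\ge\rho_\eta$. □

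## 5. Consequences for the mixed method

Let $\Omega=(0,1)^2$. For each side and each $k=1,\dots,K$, take the current which equals $\sqrt2\cos(2\pi kx)$ on that side, with $x\in(0,1)$ the coordinate along it, and vanishes elsewhere. These $d=4K$ currents are orthonormal. For $K=3$ they are those of [18], up to a common factor.

**Corollary 9.** *For these currents, a constant $\gamma^+\in[\kappa^{-1},\kappa]$, and every mesh satisfying Assumption 2(a) with $M\ge M_0$, the relations (6) hold. The number $M_0$ and the implied constants depend only on $\mu$ and $\kappa$.*

*Proof.* The normal derivative of $e^{2\pi kx_1}\cos(2\pi kx_2)$ vanishes on the horizontal sides and is a multiple of $\cos(2\pi kx_2)$ on each vertical side. Thus Assumption 6 holds with $K=d/4$. Apply Theorems 4, 5 and 8, taking for $g_1$ a fixed current with $k=1$. □

The exponent is therefore inversely proportional to the number of currents until $d$ reaches the order $\sqrt M$. Further currents change it by at most a constant factor.

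**Remark 10.** In [18] the TCC is assumed with $\eta<1$ in a Bregman ball $\{\gamma:\Delta_p(\gamma^+,\gamma)<\rho\}$. For the $L^p$-norm with weight $\omega$, we have $\Delta_p(\gamma^+,\gamma)\le C\|\omega\|_{L^1}\|\gamma-\gamma^+\|_\infty^2$ near $\gamma^+$, where $C$ depends on $p$ and $\kappa$. For large $M$, Theorem 4 therefore forces

$$\rho\le C\|\omega\|_{L^1}e^{-4c\Xi}.$$

Take $\omega=1$. Every admissible initial iterate then satisfies $\|\gamma_0-\gamma^+\|_\infty\le C\sqrt{M\rho}\le Ce^{-c\Xi}$. At noise level $\delta$, the discrepancy principle with parameter $\tau>1$ stops the method before its first step unless $(\tau-1)\delta\le Ce^{-c\Xi}$. For fixed $\tau$ and small $\delta$, the theory thus describes a non-trivial iteration only if

$$M\le C\min\{d\,|\log\delta|,\ |\log\delta|^2\}.$$

We have not evaluated the constants, so this is not a numerical statement about the particular mesh of [18].

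**Remark 11.** Theorem 8 applies to every conforming triangulation, and it needs only the single current $q_1$. Suppose the currents span $q_1$. The Gram determinant of $F'(\gamma)$, in a fixed basis of $V$, is real-analytic in $\gamma\in(0,\infty)^M$ and non-zero at constants. It is therefore non-zero almost everywhere. Inequality (23) holds at any $\gamma^+$. Hence, for the twelve currents of [18] and any conforming mesh, a TCC ball exists around almost every conductivity.

For other currents the ball can be absent altogether. The following construction is related to polygonal measures with vanishing harmonic moments [20].

**Example 12.** Fix $K\ge1$ and let $\gamma^+\equiv1$. Let the $d=2K$ currents be an orthonormal basis of the normal derivatives of the harmonic polynomials of degree at most $K$. Take a box spline $\mathcal B$ with $2K+2$ pairwise non-parallel directions, scaled and translated to have its support in $\Omega$. It is a compactly supported function of class $C^{2K-1}$, and it is polynomial of degree at most $2K$ on each cell of a finite polygonal partition [5]. Hence $h:=\Delta^K\mathcal B$ is a non-zero element of $V$ for every triangulation refining this partition.

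Each product $\nabla u_{g_j}\cdot\nabla u_\psi$ has the form $\operatorname{Re}(\overline{f_1}f_2)$, with $f_2$ holomorphic and $f_1$ a polynomial of degree less than $K$. It is annihilated by $\Delta^K$, so integration by parts in (9) gives $Ah=0$.

On the other hand, $Q(h)\ne0$. Otherwise (9) would give $S_hu=0$ for the potential $u=x_1+\text{const}$, that is, $\partial_1h=0$. This is impossible for a non-zero function of compact support. Letting $t\to0$ in (12), we conclude that $\rho_\eta=0$ for every $\eta>0$.
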